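# What Do Autopsies Reveal? Near-Optimal Learning of Product Distributions under Every Monotone Failure Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine with $k$ independent components runs until it breaks. We record when it broke and which components had failed by then, but not when each of them failed. This is the autopsy model of Meilijson (1981). It contains competing risks, network failures, and auctions in which only the winners and the price are published. Work on general systems has concentrated on identifiability, while the finite-sample algorithms of Cherapanamjeri, Daskalakis, Ilyas, and Zampetakis (EC'22) treat first- and second-price auctions.

We give one polynomial-time algorithm for every monotone system and all continuous lifetime distributions. From $n$ records, a $\beta$ fraction of which may be corrupted, it estimates the distribution functions with total squared error $\widetilde O(k(n^{-2/3}+\beta))$, measured on the surviving components at the time of failure. We prove a matching lower bound, up to logarithmic factors. We also obtain uniform accuracy on an effective support from polynomially many records.

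The proof rests on an inequality that separates any inaccurate candidate from the truth by a hyperplane. The hyperplane involves no densities and can be estimated by simulation, so stochastic gradient steps succeed from any initialization.

## 1 Introduction

Many processes are inspected only once, at a moment that the process itself chooses. A machine is opened when it stops working, and a network is audited when it becomes disconnected. The state seen at such a moment is a biased sample, because it is the state that triggered the inspection. Recovering the underlying distributions from such data is a classical problem in Reliability Theory [Mei81, Now90, ADH93] and in Econometrics [AH02, Kom13].

Auctions give a concrete instance. Suppose $m$ identical items are sold to $k$ bidders by raising the price until only $m$ bidders remain. The log contains the final price and the winners, but not the price at which each loser left. Athey and Haile [AH02] used the connection to reliability theory to identify the bid distributions of asymmetric bidders.

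Another instance comes from social influence. In the general threshold model [KKT03], a person adopts a product when a monotone function of the set of adopting friends crosses a private random threshold. A survey at the time of purchase shows which friends own the product, but not when they bought it. The following model covers both examples.

**Definition 1 (Autopsy Model).** Let $\varphi:2^{[k]}\to[0,1]$ be nondecreasing under inclusion, with $\varphi(\emptyset)=0$ and $\varphi([k])=1$. A *record* $(T,D)$ is produced in two steps.

1. Lifetimes $X_i\sim F_i$, for $i\in[k]$, and a threshold $U\sim\mathrm{Unif}(0,1)$ are drawn independently. The distribution functions $F_1,\dots,F_k$ on $\mathbb R$ are continuous and otherwise arbitrary.
2. With $S(t)=\{i:X_i\le t\}$, the failure time is $T=\min\{t:\varphi(S(t))\ge U\}$, and the dead set is $D=S(T)$.

The learner receives independent records and can evaluate $\varphi$ on any set.

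For $\{0,1\}$-valued $\varphi$, the threshold plays no role and this is Meilijson's model. The $m$-item auction has $\varphi(S)=\mathbf 1\{|S|\ge k-m\}$, and its winners are the surviving components.

Meilijson [Mei81] proved identifiability under a rank condition on $\varphi$, for lifetimes with common essential extrema. Cherapanamjeri, Daskalakis, Ilyas, and Zampetakis [CDIZ22] gave finite-sample algorithms in two cases.

- For first-price auctions, they obtain error $\varepsilon$ on the effective support with a sample size logarithmic in $k$.
- For second-price auctions, they obtain error $\varepsilon$ on the full support from $(1/\varepsilon)^{O(k)}$ records, assuming upper and lower bounds on the densities. Their polynomial bound for this format, on the effective support, requires the learner to set reserve prices.

Both analyses are specific to the auction format. This leaves the general problem open:

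> *Can every monotone system be learned from its autopsies in polynomial time, and how many records does this take?*

### 1.1 Our Contributions

We answer both questions. We measure the error of $\widehat F=(\widehat F_1,\dots,\widehat F_k)$ on a fresh record:
$$
\mathrm{Err}(\widehat F)=\mathbb E_{(T,D)}\sum_{i\notin D}\big(\widehat F_i(T)-F_i(T)\big)^2 .
$$
A sample of $n$ records is *$\beta$-corrupted* if an adversary, after seeing it, has replaced at most $\beta n$ records by arbitrary pairs in $\mathbb R\times2^{[k]}$.

**Theorem 1.1 (Learning Every Monotone System).** *There are an absolute constant $C$ and an algorithm with the following guarantee for every instance of Definition 1. From a $\beta$-corrupted sample of $n\ge4$ records, it outputs nondecreasing functions $\widehat F_1,\dots,\widehat F_k$ with*
$$
\mathbb E\,\mathrm{Err}(\widehat F)\le Ck\left(\Big(\frac{\log^2n}{n}\Big)^{2/3}+\beta\log n\right).
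$$
*It uses $O(kn^5)$ real operations and evaluations of $\varphi$, and it does not need to know $\beta$.*

The theorem needs no rank condition, common support, or densities. Its dependence on $k$, $n$, and $\beta$ is optimal up to logarithmic factors.

**Theorem 1.2 (Matching Lower Bound).** *For every $k\ge3$, there is a $\{0,1\}$-valued $\varphi$, depending on all $k$ components, with the following property. For all $n\ge1$ and $\beta\in[0,1]$, every estimator has $\mathbb E\,\mathrm{Err}(\widehat F)=\Omega(k(n^{-2/3}+\beta))$ for some $F$ and some $\beta$-corruption.*

Thus, in the worst case over systems, $\widetilde\Theta(k^{3/2}/\varepsilon^3)$ clean records are necessary and sufficient for error $\varepsilon^2$.

We next turn to pointwise accuracy. As in [BMM15, CDIZ22], this is possible only at times about which the records carry information.

**Definition 2 (Effective Support).** For $c\ne i$, let
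$$
J_{ci}(t)=\mathbb E\Big[\big(\varphi(S(t)\cup\{c\})-\varphi(S(t)\setminus\{c\})\big)\,\mathbf 1\{i\notin S(t)\}\Big].
$$
The *$\gamma$-effective support* of component $i$ is
$$
\mathcal T_i(\gamma)=\{t: J_{ci}(t)\ge\gamma\text{ and }J_{ic}(t)\ge\gamma\text{ for all }c\ne i\}.
$$

For $\{0,1\}$-valued $\varphi$, $J_{ci}(t)$ is the probability that, at time $t$, component $c$ is pivotal and component $i$ works. For example, if $k/2$ items are sold to $k$ identical bidders, the median bid lies in the effective support for some $\gamma=\Theta(k^{-1/2})$.

**Theorem 1.3 (Uniform Accuracy on the Effective Support).** *Let $k\ge2$, $0<\varepsilon\le\gamma\le1$, and $\delta\in(0,1/2)$. From $\widetilde O\big(k^3(\gamma\varepsilon)^{-9/2}\big)\log(1/\delta)$ clean records, a polynomial-time algorithm outputs $\widehat F$ such that, with probability at least $1-\delta$,*
$$
|\widehat F_i(t)-F_i(t)|\le\varepsilon\qquad\text{for all }i\in[k]\text{ and }t\in\mathcal T_i(\gamma).
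$$

We do not claim that the exponents in Theorem 1.3 are optimal. Particular systems can also be easier than the worst case, as the first-price bound of [CDIZ22] shows.

**Remark 1.4 (Error Metric).** The sum in $\mathrm{Err}$ cannot run over all components. If $\varphi(S)=\mathbf 1\{S=[k]\}$, then $D=[k]$ in every record, and the data determine only the product $F_1\cdots F_k$. Theorem 1.1 shows that a component can always be learned at the times at which it is seen to survive.

**Organization of the rest of the paper.** Section 2 explains the proof. Section 3 discusses earlier work, and Section 4 states an open problem. Complete proofs are in the appendix.

## 2 Technical Overview

In this section only, we assume that the $F_i$ have positive densities $f_i$, and we ignore integrability.

### 2.1 The Law of a Record

For $p\in[0,1]^k$, let $\mu_p$ be the law of a random set that contains each $i$ independently with probability $p_i$. Let $\Delta_c(A)=\varphi(A)-\varphi(A\setminus\{c\})$. Summing over the component that failed last shows that a record has density
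$$
\mu_{F(t)}(A)\cdot\sum_c\Delta_c(A)\frac{f_c(t)}{F_c(t)}\qquad\text{at }(t,A). \tag{1}
$$

**Challenge I: Direct Inversion Relies on Rare Events.** Meilijson's method writes an integral equation for each minimal failing set and solves the resulting system. In a majority system with identical components, each such set appears with probability $2^{-\Omega(k)}$. Polynomially many records say almost nothing about any one equation.

**Challenge II: The Likelihood Contains Densities.** The second factor in (1) cannot be estimated at any uniform rate without smoothness assumptions. It cannot be dropped either, since it carries the selection bias. For instance, if the system stops at the first failure of $k$ identical components, then $\Pr[i\in D\mid T=t]=1/k$, whatever the value of $F_i(t)$.

### 2.2 Ingredient I: A Separation Inequality

We work in the coordinates $\log F_i$. Define
$$
s_i(p,A)=1-\frac{\mathbf 1\{i\notin A\}}{1-p_i},\qquad \rho_c(p)=\mathbb E_{A\sim\mu_p}\Delta_c(A).
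$$
With respect to $\log p$, the vector $s$ is the gradient of $\log\mu_p(A)$, and $\rho$ is the gradient of $R(p)=\mathbb E_{A\sim\mu_p}\varphi(A)$. To a candidate tuple $p(\cdot)$ of continuous distribution functions we attach the affine functional
$$
\Gamma_p(z)=\mathbb E\big\langle s(p(T),D),\,z(T)-\log p(T)\big\rangle+\int\big\langle\rho(p(t)),\,dz(t)\big\rangle-1 .
$$

**Informal Theorem (Separation; see Lemmas D.2 and D.4).** *Every candidate $p$ satisfies $\Gamma_p(\log p)=0$ and $\Gamma_p(\log F)\ge2\,\mathrm{Err}(p)$.*

The first claim is the chain rule, since $R(p(t))$ increases from $0$ to $1$. For the second, let $w=\mu_{p(T)}(D)/\mu_{F(T)}(D)$. By (1), the integral in $\Gamma_p(\log F)$ equals $\mathbb E[w]$ exactly. This step absorbs all the unknown densities. Concavity of $\log\mu_p(A)$ in $\log p$ bounds the first term below by $\mathbb E[-\log w]+2\,\mathrm{Err}(p)$. The claim then follows from $w-1-\log w\ge0$.

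The slope of $\Gamma_p$ therefore has positive inner product with the direction from an inaccurate candidate to the truth. To estimate this slope, we need only the records and samples from the candidate.

### 2.3 Ingredient II: Uniform Deviations at the Cube-Root Rate

With a finite sample, we must compare the empirical mean of $\log w$ with a population quantity, uniformly over candidates. Rounding each $p_i$ to a grid of spacing $\zeta$ leaves about $\exp(\widetilde O(k/\zeta))$ candidates. Deterministic rounding changes $\log w$ by about $k\zeta$, which gives the rate $k/\sqrt n$.

We instead round at random, without bias and independently across components. Since $\mu_p$ is multilinear, it is preserved in expectation, and its logarithm loses only $O(k\zeta^2)$. Balancing $k\zeta^2$ against $k/(\zeta n)$ gives $kn^{-2/3}$.

### 2.4 Completing the Algorithm

We store a candidate through its logarithms at the observed times and repeatedly step along the slope of $\Gamma_p$. The regret bound for online gradient descent makes $\Gamma_p(\log F)$ small on average over the iterates. The separation inequality turns this into small error.

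The chain rule fails for step functions. We restore it in expectation by evaluating the candidate at a uniformly random point between consecutive stored values.

## 3 Related Works

**Identification from Autopsies.** After Meilijson [Mei81], Nowik [Now90] characterized identifiability for mutually absolutely continuous lifetimes with atoms at their common infimum. Antoine, Doss, and Hollander [ADH93] gave a necessary condition for continuous, strictly increasing distributions and a sufficient condition for analytic ones. Meilijson [Mei94] studied parametric estimation. Komarova [Kom13] proved consistency of a sieve estimator for threshold systems. To our knowledge, these works give no distribution-free error bound that is polynomial in $k$.

**Learning from Auction Outcomes.** Blum, Mansour, and Morgenstern [BMM15] learn bid distributions when the learner can take part in the auction. The work closest to ours is [CDIZ22], whose results are described in Section 1. Our effective support differs from the one in these papers because it must apply to an arbitrary system.

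**Censored, Truncated, and Coarse Data.** If the inspection time is independent of the components, an autopsy is a current status observation, for which the cube-root rate is classical [GW92]. Our lower bound embeds that model. Theorem 1.1 shows that letting the components trigger the inspection costs at most logarithmic factors in the worst-case rate. Efficient algorithms for truncated samples [DGTZ18, FKT22] and the analysis of coarse Gaussian samples in [FKKT21] rely on convexity of a negative log-likelihood. Our update direction is not the gradient of the likelihood (1).

**Tools.** The separation property is a Minty-type condition [Min62]. Related conditions underlie the Isotron [KS09] and estimation through variational inequalities [JN19]. Matching observed and simulated statistics goes back to the method of simulated moments [McF89]. Decomposing over the last component to fail is standard in reliability theory [BP75]. Our deviation bound combines the square-root likelihood ratio argument of [BC91] with a discretization of monotone functions whose error is of second order. A discretization of this kind appears in online isotonic regression [KKM16].

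## 4 Conclusion and Discussion

For a known rule and independent continuous lifetimes, monotonicity suffices for efficient learning from autopsies. In the worst case, the total error behaves like that of $k$ separate current status problems. Our bound does not show how this error is divided among the components.

**Open Problem.** *For every monotone system, do $\mathrm{poly}(\log k,1/\varepsilon)$ records suffice to make the contribution of each single component to $\mathrm{Err}$ at most $\varepsilon$?*

## A Organization of the Appendix

Appendix B fixes notation and derives the law of a record. Appendix C states the algorithm and a slightly stronger form of Theorem 1.1. Appendix D proves this form and deduces Theorem 1.3. Appendix E proves Theorem 1.2.

## B Preliminaries and Notation

**Parameters.** Logarithms are natural, and $\log$ and $\exp$ act on vectors coordinatewise. For $n\ge4$, put
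$$
L=\log n,\qquad \eta=1/n,\qquad \alpha=(1-2\eta)^k,\qquad r_n=(L^2/n)^{2/3}.
$$
Then $L\ge1$, $L^2/n\le r_n$, and $\log(1/\alpha)\le4k/n$.

**Averages.** For a function $f(t,A)$, we write $\mathsf Pf$ for its mean over a fresh record. We write $\mathsf P_nf$ for its average over the $n$ records *before* corruption.

**Product Measures.** As in Section 2,
$$
\mu_p(A)=\prod_{i\in A}p_i\prod_{i\notin A}(1-p_i),\qquad R(p)=\sum_A\varphi(A)\mu_p(A),\qquad \rho_c(p)=\sum_A\Delta_c(A)\mu_p(A).
$$
The derivative $I_c(p)=\partial_cR(p)=\mathbb E_{A\sim\mu_p}[\varphi(A\cup\{c\})-\varphi(A\setminus\{c\})]$ does not depend on $p_c$. Hence
$$
\rho_c(p)=p_cI_c(p),\qquad \nabla_xR(e^x)=\rho(e^x). \tag{2}
$$
Coupling coordinates shows that, for any $h:2^{[k]}\to[0,1]$,
$$
|\mathbb E_{\mu_p}h-\mathbb E_{\mu_q}h|\le\|p-q\|_1. \tag{3}
$$

**Profiles.** A *profile* is a function $p:\mathbb R\to[\eta,1-\eta]^k$ with nondecreasing coordinates. Values at $\pm\infty$ are limits. For a profile, $\mu_p$ also denotes the function $(t,A)\mapsto\mu_{p(t)}(A)$.

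**Fact B.1.** *If $\mathbb E e^{Y_a}\le1$ for each $a$ in a finite set $\mathcal A$, then $\mathbb E\max_aY_a\le\log|\mathcal A|$.*

This follows from Jensen's inequality and $\max_ae^{Y_a}\le\sum_ae^{Y_a}$.

**Fact B.2 (Law of a Record).** *The time $T$ has no atoms. For every measurable $f\ge0$,*
$$
\mathsf Pf=\sum_A\sum_{c\in A}\Delta_c(A)\int f(t,A)\prod_{i\in A\setminus\{c\}}F_i(t)\prod_{i\notin A}(1-F_i(t))\,dF_c(t).
$$

*Proof.* Almost surely the lifetimes are distinct and $T$ equals one of them, so $T$ has no atoms. By monotonicity of $\varphi$, the event $\{T=X_c,\ D=A\}$ occurs exactly when $S(X_c)=A$ and $\varphi(A\setminus\{c\})<U\le\varphi(A)$. Condition on $X_c$ and use independence. ∎

## C Algorithm and Main Guarantee

Sort the given records so that $T_1\le\dots\le T_n$, with dead sets $D_1,\dots,D_n$. Put $T_0=-\infty$ and $T_{n+1}=\infty$. The algorithm works in the convex set
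$$
K=\big\{(y_1,\dots,y_n)\in(\mathbb R^k)^n:\ y_0\le y_1\le\dots\le y_n\le y_{n+1}\big\}.
$$
The inequalities are coordinatewise, and $y_0=(\log\eta)\mathbf 1$ and $y_{n+1}=\log(1-\eta)\mathbf 1$ are fixed.

> **Algorithm 1.** Start from any $y\in K$ and repeat the following $N=n^4$ times.
>
> 1. Draw $u\sim\mathrm{Unif}[0,1]$. For $j\in[n+1]$, set $\theta_j=\exp((1-u)y_{j-1}+uy_j)$. The profile of this round is $p(t)=\theta_j$ for $t\in(T_{j-1},T_j]$.
> 2. For $j\in[n+1]$, draw $A_j\sim\mu_{\theta_j}$.
> 3. For $j\in[n]$ and $i\in[k]$, set $g_{j,i}=\frac1ns_i(\theta_j,D_j)+\Delta_i(A_j)-\Delta_i(A_{j+1})$.
> 4. Replace $y$ by the Euclidean projection of $y+\frac{L}{2n^2}g$ onto $K$.
>
> Output the profile $\widehat p$ of a uniformly random round.

The projection separates over components. For each component, it is isotonic regression followed by clipping, which takes $O(n)$ operations by pooling adjacent violators [RWD88]. A round therefore uses $O(kn)$ operations and evaluations of $\varphi$.

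For the analysis, we replace the truth by the nearby profile
$$
G=\eta\mathbf 1+(1-2\eta)F,\qquad\text{so that }|G_i-F_i|\le\eta .
$$
Define a finite measure on $\mathbb R\times2^{[k]}$ by
$$
\nu(dt,A)=\sum_c\Delta_c(A)\,\frac{dG_c(t)}{G_c(t)}.
$$
For a profile $p$, let
$$
H(p)=\int\big(\sqrt{\mu_p}-\sqrt{\mu_G}\big)^2d\nu,\qquad
e_p(t,A)=\sum_{i\notin A}\big(p_i(t)-G_i(t)\big)^2,\qquad
v_p=\alpha\sqrt{\mu_p/\mu_G}.
$$

**Theorem C.1.** *On a $\beta$-corrupted sample, Algorithm 1 satisfies*
$$
\mathbb E[\mathrm{Err}(\widehat p)+H(\widehat p)]\le Ck(r_n+\beta L)
$$
*for an absolute constant $C$.*

Since $H\ge0$, this implies Theorem 1.1. The term $H$ is needed for Theorem 1.3.

## D Proofs of Main Theorems 1.1 and 1.3

### D.1 The Separation Inequality

**Lemma D.1 (Absorbing the Selection Factor).** *For every profile $p$,*
$$
\sum_c\int\rho_c(p(t))\,d\log G_c(t)-1\ \ge\ H(p)+2(\mathsf Pv_p-1).
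$$

*Proof.* By the definitions of $\rho$ and $\nu$, the sum on the left equals $\int\mu_p\,d\nu$. For $p=G$, equation (2) and the chain rule for continuous functions of bounded variation give
$$
\int\mu_G\,d\nu=\sum_c\int I_c(G(t))\,dG_c(t)=R(G(\infty))-R(G(-\infty))\le1 .
$$
Moreover, $G_i\ge(1-2\eta)F_i$, $1-G_i\ge(1-2\eta)(1-F_i)$, and $dG_c=(1-2\eta)\,dF_c$. Comparing with Fact B.2, we get $\int f\mu_G\,d\nu\ge\alpha\,\mathsf Pf$ for all $f\ge0$. Taking $f=\sqrt{\mu_p/\mu_G}$ yields
$$
H(p)=\int\mu_p\,d\nu-2\int\sqrt{\mu_p\mu_G}\,d\nu+\int\mu_G\,d\nu\le\int\mu_p\,d\nu-2\,\mathsf Pv_p+1 .
$$
Rearranging proves the lemma. ∎

For the values $\theta=(\theta_1,\dots,\theta_{n+1})$ of a round, define an affine function of $z\in K$, with the same fixed endpoints $z_0=y_0$ and $z_{n+1}=y_{n+1}$:
$$
\Gamma_\theta(z)=\frac1n\sum_{j=1}^n\big\langle s(\theta_j,D_j),\,z_j-\log\theta_j\big\rangle+\sum_{j=1}^{n+1}\big\langle\rho(\theta_j),\,z_j-z_{j-1}\big\rangle-1. \tag{4}
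$$
Let $y_j^\star=\log G(T_j)$ for $0\le j\le n+1$. This sequence has the prescribed endpoints, and $y^\star\in K$.

**Lemma D.2 (Separation).** *Almost surely, the values $\theta$ and the profile $p$ of every round satisfy*
$$
\Gamma_\theta(y^\star)\ge H(p)+2\,\mathsf P_ne_p-2\big(\mathsf P_n\log v_p-\mathsf Pv_p+1\big)-\frac{8k}n-8\beta kL .
$$

*Proof.* The second sum in (4), evaluated at $y^\star$, equals $\sum_c\int\rho_c(p)\,d\log G_c$. Lemma D.1 therefore handles this sum together with the constant $-1$. It remains to bound the first sum.

Let $\mathrm{kl}$ denote the Bernoulli relative entropy. For $a,b\in[\eta,1-\eta]^k$, expanding both sides gives
$$
\big\langle s(a,A),\log b-\log a\big\rangle=\log\frac{\mu_b(A)}{\mu_a(A)}+\sum_{i\notin A}\frac{\mathrm{kl}(a_i\|b_i)}{1-a_i}. \tag{5}
$$
By Pinsker's inequality, each summand is at least $2(a_i-b_i)^2$. Put
$$
\xi=\log(\mu_G/\mu_p)+2e_p=2\log\alpha-2\log v_p+2e_p .
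$$
Note that $\xi\le kL+2k\le3kL$.

Call an index $j$ *good* if its record is uncorrupted and $T_{j-1}<T_j$. Clean times are almost surely distinct, so an uncorrupted record that is not good directly follows a corrupted one. Hence at most $2\beta n$ indices are not good.

For a good index, $\theta_j=p(T_j)$, so (5) bounds the $j$-th term of the first sum below by $\xi(T_j,D_j)$. For any other index, (5) bounds it below by $\log\mu_{G(T_j)}(D_j)\ge-kL$. The good indices account for all but at most $2\beta n$ of the clean records. The first sum in (4), including its factor $1/n$, is therefore at least
$$
\mathsf P_n\xi-2\beta(3kL+kL).
$$
The lemma follows from $2\log\alpha\ge-8k/n$. ∎

### D.2 Uniform Deviation Bounds

**Lemma D.3 (Uniform Deviations).** *There are random variables $Z_1,Z_2$, determined by the clean sample, with $\mathbb EZ_1\le8kr_n$ and $\mathbb EZ_2\le156kr_n$, such that all profiles $p$ simultaneously satisfy*
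$$
\mathsf P_n\log v_p-\mathsf Pv_p+1\le Z_1,\qquad \mathsf Pe_p-8\,\mathsf P_ne_p\le Z_2 .
$$

*Proof.* **Step 1 (Two grids).** Let $M=\lceil(nL)^{1/3}\rceil$ and $\zeta=2L/M$. Choose *levels* $\eta=a_0<\dots<a_M=1-\eta$ whose logits $\log\frac{a}{1-a}$ are equally spaced. The spacing is at most $\zeta$. Between consecutive levels, each of $a$, $\log a$, and $\log(1-a)$ therefore changes by at most $\zeta$.

Since $T$ has no atoms, there are points $-\infty=\tau_0<\dots<\tau_n=\infty$ such that each *cell* $(\tau_{j-1},\tau_j]$ has probability $1/n$. Let $\pi\ge1/n$ be the largest fraction of clean records in one cell. Each cell count $B$ satisfies $\mathbb Ee^B\le e^2$, so Fact B.1 gives $\mathbb E\pi\le(L+2)/n$.

A nondecreasing sequence of levels of fixed length at most $n+1$ is determined by how many entries are at least $a_\ell$, for each $\ell\in[M]$. There are thus at most $(n+2)^M$ such sequences. Our parameters satisfy
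$$
\zeta^2\le4r_n,\qquad \frac{M\log(n+2)}n\le4r_n,\qquad L\,\mathbb E\pi\le3r_n. \tag{6}
$$

**Step 2 (Random rounding).** For positive $v$, write $Q(v)=\mathsf P_n\log v-\mathsf Pv+1$. Fix a profile $p$ and draw independent $V_1,\dots,V_k\sim\mathrm{Unif}(0,1)$. If $p_i(t)=(1-\lambda)a_\ell+\lambda a_{\ell+1}$ with $\lambda\in[0,1]$, set $q_i(t)=a_{\ell+1}$ when $V_i<\lambda$, and $q_i(t)=a_\ell$ otherwise. This rounding is monotone, so $q$ is a profile. It is also unbiased.

Independence across components gives $\mathbb E_V\mu_q=\mu_p$. Hence $\mathbb E_Vv_q\le v_p$ pointwise, by Jensen's inequality.

The variable $\log q_i(t)$ lies in an interval of length at most $\zeta$. Hoeffding's lemma gives
$$
\log p_i(t)=\log\mathbb E_Vq_i(t)\le\mathbb E_V\log q_i(t)+\zeta^2/8,
$$
and the same holds for $1-p_i(t)$ and $1-q_i(t)$. Thus $\log v_p\le\mathbb E_V\log v_q+k\zeta^2/16$ pointwise. Together,
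$$
Q(v_p)\le\mathbb E_VQ(v_q)+k\zeta^2/16. \tag{7}
$$

**Step 3 (A finite family).** For a profile $q$ taking values in the levels and $t\in(\tau_{j-1},\tau_j]$, let
$$
\underline v_q(t,A)=\alpha\left(\frac{\prod_{i\in A}q_i(\tau_{j-1})\prod_{i\notin A}(1-q_i(\tau_j))}{\mu_{G(t)}(A)}\right)^{1/2}\le v_q(t,A).
$$
On cell $j$, the difference $\log v_q-\log\underline v_q$ is at most half the sum over $i$ of the increase of the logit of $q_i$ across the cell. Summed over all cells, these bounds total at most $kL$. Therefore
$$
Q(v_q)\le Q(\underline v_q)+kL\pi. \tag{8}
$$

The functions $\underline v_q$ form a deterministic family of size at most $(n+2)^{kM}$. Each member $v$ satisfies
$$
\mathbb Ee^{nQ(v)}=\big(\mathsf Pv\cdot e^{1-\mathsf Pv}\big)^n\le1.
$$
Set $Z_1=\max_qQ(\underline v_q)+kL\pi+k\zeta^2/16$. The first inequality of the lemma follows from (7) and (8). Fact B.1 and (6) give $\mathbb EZ_1\le8kr_n$.

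**Step 4 (The squared error).** Fix $i$. For $b:\mathbb R\to[0,1]$, let $f_{i,b}(t,A)=\mathbf 1\{i\notin A\}(b(t)-G_i(t))^2$. Let $\mathcal B$ be the set of nondecreasing functions that take values in the levels and are constant on cells.

Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E\exp\big(n(\tfrac12\mathsf Pf_{i,b}-\mathsf P_nf_{i,b})\big)\le1$. By Fact B.1 and (6),
$$
Y_i=\max_{b\in\mathcal B}\big(\mathsf Pf_{i,b}-2\,\mathsf P_nf_{i,b}\big)\quad\text{satisfies}\quad\mathbb EY_i\le8r_n .
$$

Given $p$, define $b\in\mathcal B$ on cell $j$ by rounding $p_i(\tau_j)$ down to a level. On that cell, $(p_i-b)^2\le2\zeta^2+2(p_i(\tau_j)-p_i(\tau_{j-1}))$. The increments sum to at most one, so $(p_i-b)^2$ has mean at most $2(\zeta^2+\pi)$ under both $\mathsf P$ and $\mathsf P_n$. Using $(x+y)^2\le2x^2+2y^2$ twice,
$$
\begin{aligned}
\mathsf Pf_{i,p_i}&\le2\,\mathsf Pf_{i,b}+4(\zeta^2+\pi)\\
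&\le2Y_i+4\,\mathsf P_nf_{i,b}+4(\zeta^2+\pi)\\
&\le2Y_i+8\,\mathsf P_nf_{i,p_i}+20(\zeta^2+\pi).
\end{aligned}
$$
Sum over $i$ and set $Z_2=2\sum_iY_i+20k(\zeta^2+\pi)$. By (6), $\mathbb EZ_2\le156kr_n$. ∎

### D.3 Projected Stochastic Gradient Steps

**Lemma D.4.** *Let $\widehat\theta$ be the values of the output round. For every input, $\mathbb E\,\Gamma_{\widehat\theta}(y^\star)\le3kL/n$, where the expectation is over the algorithm's randomness.*

*Proof.* We first bound $\Gamma_\theta$ at the current iterate $y$. We have $s_i\le1$ and $0\le y_j-\log\theta_j\le y_j-y_{j-1}$. The first term of (4) is thus at most a telescoping sum bounded by $kL/n$. For the second term, (2) gives
$$
\mathbb E_u\langle\rho(\theta_j),y_j-y_{j-1}\rangle=R(e^{y_j})-R(e^{y_{j-1}}),
$$
and these differences sum to at most one. Hence
$$
\mathbb E_u\Gamma_\theta(y)\le kL/n. \tag{9}
$$

Conditionally on $y$ and $u$, the vector $g$ is an unbiased estimate of the gradient of the affine function (4). Thus
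$$
\mathbb E[\langle g,y^\star-y\rangle\mid y,u]=\Gamma_\theta(y^\star)-\Gamma_\theta(y). \tag{10}
$$

We finish with the usual regret calculation [Zin03]. Since $1-\theta_{j,i}\ge1/n$, we have $|g_{j,i}|\le2$ and $\|g\|_2^2\le4kn$. The squared diameter of $K$ is at most $knL^2$. Let $h=L/(2n^2)$ be the step size and $y'$ the next iterate. Projection does not increase the distance to $y^\star$, so
$$
\|y'-y^\star\|_2^2\le\|y-y^\star\|_2^2-2h\langle g,y^\star-y\rangle+4h^2kn .
$$
Summing over rounds, the average of $\langle g,y^\star-y\rangle$ is at most
$$
\frac{knL^2}{2hN}+2hkn=\frac{2kL}n.
$$
Combine this with (9) and (10). ∎

*Proof of Theorem C.1.* Lemma D.3 holds for all profiles at once, so it applies to $\widehat p$. Together with Lemma D.2, it gives
$$
H(\widehat p)+\tfrac14\mathsf Pe_{\widehat p}\le\Gamma_{\widehat\theta}(y^\star)+2Z_1+\tfrac14Z_2+\frac{8k}n+8\beta kL .
$$
By Lemmas D.3 and D.4, the right side has expectation at most $66kr_n+8\beta kL$. Finally, $|G_i-F_i|\le1/n$ gives $\mathrm{Err}(\widehat p)\le2\,\mathsf Pe_{\widehat p}+2k/n^2$. ∎

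### D.4 Uniform Accuracy on the Effective Support

By monotonicity, an error in component $i$ at one time persists on a short interval. If other components can fail on that interval, $\mathrm{Err}$ detects the error. The term $H$ handles the case in which only component $i$ can fail there.

**Lemma D.5.** *Let $k\ge2$, $0<\varepsilon\le\gamma\le1$, and $n\ge16k/(\gamma\varepsilon)$. If a profile $p$ has $|p_i(t_0)-F_i(t_0)|>\varepsilon$ for some $i$ and some $t_0\in\mathcal T_i(\gamma)$, then*
$$
\mathrm{Err}(p)+H(p)\ge\frac{\gamma^3\varepsilon^3}{2048k}.
$$

*Proof.* The triangle inequality in $\ell_2$ with weights $\Delta_c(A)$ gives, at every time,
$$
\sum_A\Delta_c(A)\big(\sqrt{\mu_p}-\sqrt{\mu_G}\big)^2\ge\big(\sqrt{\rho_c(p)}-\sqrt{\rho_c(G)}\big)^2\ge\tfrac14\big(\rho_c(p)-\rho_c(G)\big)^2 .
$$
Also $dG_c/G_c\ge\frac12dF_c$. Expanding $\mathrm{Err}$ by Fact B.2, we obtain
$$
\mathrm{Err}(p)+H(p)\ge\sum_c\int\kappa_c\,dF_c,\qquad
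\kappa_c=\sum_{\ell\ne c}J_{c\ell}\,(p_\ell-F_\ell)^2+\tfrac18\big(\rho_c(p)-\rho_c(G)\big)^2. \tag{11}
$$

Suppose $p_i(t_0)>F_i(t_0)+\varepsilon$. Then $F_i(t_0)<1-\varepsilon$, so by continuity there is an interval $W=[t_0,t_1]$ with $\sum_c\int_WdF_c=\varepsilon/2$. In the opposite case, $F_i(t_0)>\varepsilon$, and we take such an interval to the left of $t_0$. By monotonicity and (3), throughout $W$,
$$
|p_i-F_i|\ge\varepsilon/2,\qquad J_{ci}\ge\gamma/2\ \text{ and }\ J_{ic}\ge\gamma/2\quad\text{for all }c\ne i .
$$

Fix a time in $W$. For $c\ne i$, these bounds give $\kappa_c\ge\gamma\varepsilon^2/8$. For $c=i$, let $d=\sum_{\ell\ne i}|p_\ell-F_\ell|$.

- **Case A ($d\ge\gamma\varepsilon/8$).** Cauchy–Schwarz gives $\kappa_i\ge\gamma d^2/(2k)\ge\gamma^3\varepsilon^2/(128k)$.
- **Case B ($d<\gamma\varepsilon/8$).** We have $I_i(F)\ge J_{i\ell}\ge\gamma/2$ for any $\ell\ne i$. Since $I_i$ does not depend on coordinate $i$, (3) gives $|I_i(p)-I_i(F)|\le d$. By (2),
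$$
|\rho_i(p)-\rho_i(F)|\ge|p_i-F_i|\,I_i(F)-d\ge\gamma\varepsilon/8 .
$$
By (3) again, $|\rho_i(G)-\rho_i(F)|\le k/n\le\gamma\varepsilon/16$. Hence $\kappa_i\ge\gamma^2\varepsilon^2/2048$.

In every case, $\kappa_c\ge\gamma^3\varepsilon^2/(1024k)$ on $W$. Substituting into (11) proves the lemma. ∎

*Proof of Theorem 1.3.* Take
$$
n=\Big\lceil C'k^3(\gamma\varepsilon)^{-9/2}\log^2\frac{2k}{\gamma\varepsilon}\Big\rceil
$$
for a sufficiently large absolute constant $C'$. Then $n\ge16k/(\gamma\varepsilon)$, and the bound of Theorem C.1 with $\beta=0$ is at most $\gamma^3\varepsilon^3/(8192k)$. By Markov's inequality and Lemma D.5, one run is $\varepsilon$-accurate on all effective supports with probability at least $3/4$.

Run the algorithm on $O(\log(1/\delta))$ independent batches and return the pointwise median. By Hoeffding's inequality, more than half of the runs are accurate with probability at least $1-\delta$. On this event the median is accurate too. ∎

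## E Proof of the Lower Bound (Theorem 1.2)

Let $\varphi(S)=1$ if $1\in S$ or $\{2,\dots,k\}\subseteq S$, and let $\varphi(S)=0$ otherwise. This function depends on every component. Take $X_1\sim\mathrm{Unif}[0,1]$ and $X_2\sim\mathrm{Unif}[2,3]$. Then $T=X_1$ and $D=\{1\}\cup\{i\ge3:X_i\le T\}$.

For $i\ge3$, we use distributions that put mass $1/4$ uniformly on each of $[-1,0]$ and $[1,2]$, and the remaining mass on $[0,1]$. Then $F_i\in[1/4,3/4]$ on $[0,1]$, so
$$
\mathrm{Err}(\widehat F)\ge\frac14\sum_{i\ge3}\int_0^1\big(\widehat F_i-F_i\big)^2dt. \tag{12}
$$

**Step 1 (Sampling error).** We use Assouad's method [Tsy09]. Let $B=\lceil n^{1/3}\rceil$ and divide $[0,1]$ into $B$ equal intervals. Let $\psi_b$ be the tent function supported on the $b$-th interval with slopes $\pm1/2$, so that $\|\psi_b\|_2^2=1/(48B^3)$. For independent uniform signs $\omega_{i,b}$, set
$$
F_i(t)=\frac14+\frac t2+\sum_b\omega_{i,b}\psi_b(t),\qquad t\in[0,1].
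$$
These functions are continuous and nondecreasing.

Given $T$, the states of components $3,\dots,k$ are independent. Also, $\mathrm{kl}(a\|a')\le\frac{16}3(a-a')^2$ for $a,a'\in[1/4,3/4]$. Two sign patterns that differ in one entry therefore give sample laws with relative entropy at most $n\cdot\frac{64}3\|\psi_b\|_2^2\le4/9$. By Pinsker's inequality, their total variation distance is below $1/2$. Every guess of $\omega_{i,b}$ is thus wrong with probability at least $1/4$.

Guess the sign whose function is closer to $\widehat F_i$ in $L^2$ on the $b$-th interval. If this guess is wrong, the squared error on that interval is at least $\|\psi_b\|_2^2$. By (12), the risk averaged over signs is at least
$$
\frac14\cdot(k-2)B\cdot\frac14\cdot\frac1{48B^3}\ge\frac{k-2}{3072}\,n^{-2/3}.
$$

**Step 2 (Corruption error).** Let $\beta>0$ and consider two models. In the first, every $F_i$ with $i\ge3$ rises linearly from $1/4$ to $3/4$ on $[0,\beta/6]$. In the second, it does so on $[\beta/3,\beta/2]$. The models differ by $1/2$ on an interval of length $\beta/6$. By (12), the errors of any $\widehat F$ under the two models sum to at least $(k-2)\beta/192$.

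By Markov's inequality, with probability at least $1/2$, at most $\beta n$ records have $T\le\beta/2$. On this event, the adversary replaces each such record by $(0,\{1\})$. The event has the same probability under both models, and conditionally on it the corrupted samples have the same law. One of the two risks is therefore at least $(k-2)\beta/768$.

The larger of the two lower bounds is at least their average, and $k-2\ge k/3$. This proves the theorem. ∎
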